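# A Single Shapley Value Can Determine the Graph: The Expressive Power of GNN Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing Graph Neural Networks (GNNs) cannot distinguish graphs that the Weisfeiler–Leman (WL) test confuses. We ask whether the same holds for their Shapley Values (SVs), computed by masking node features. It does not, and a single SV can be a complete invariant. For almost all weights of a GNN with analytic non-polynomial activation and linear depth, even of width one, the SV of one leaf determines a connected graph without 4-cycles, including its features and the position of the leaf. If edges are represented by auxiliary nodes, the same holds for every original node of every connected graph. In both settings, equal SVs force an isomorphism, which is a converse to the symmetry of the SV. The proof encodes a depth-first search in a masking and shows that the resulting graph uniquely maximizes closed-walk counts in its WL class. We further show that two layers already suffice for SVs that no fixed level of the WL hierarchy can approximate.

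## 1 Introduction

The SV (Shapley, 1953) is a standard tool for attributing a prediction to parts of the input. For GNNs, Muschalik et al. (2025) introduced the *graph game*, in which absent nodes receive a baseline feature while all edges are kept. Their method, GraphSHAP-IQ, computes exact SVs and Möbius Interactions (MIs) of this game. In one of their examples, the largest positive MI is a benzene ring.

This is remarkable, because message passing is bounded by the WL test (Xu et al., 2019; Morris et al., 2019), which cannot recognize rings in general. However, an explanation can display structure that plays no role in the prediction. Consider a three-layer GNN that counts the nodes with no masked node within distance three. On every unmasked graph it simply predicts the number of nodes. On a hexagon, its only non-zero MI is the ring.

In this work, we ask: **how much does an SV know about the graph that the GNN does not?** Symmetric nodes always receive equal SVs, so an SV can know at most the isomorphism type of the graph rooted at its node. We show that this limit is attained.

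**Contribution.** Our results are as follows.

1. For generic, sufficiently deep GNNs, the SV of one leaf determines a connected graph without 4-cycles. For instance, the SV of one hydrogen atom determines a molecular graph without 4-cycles (Theorem 3.8, Setting A).
2. With one auxiliary node per edge, the SV of any original node determines any connected graph (Theorem 3.8, Setting B).
3. SVs of one-layer GNNs are bounded by the WL test. SVs of two-layer GNNs escape the entire WL hierarchy, even approximately (Theorem 4.2).

**Related Work.** Xu, Tao and Tan (2026) study ties that automorphisms force in GNN explanations. They note that attributions may separate WL-equivalent nodes that are not automorphic, and examine this empirically. We give conditions under which SVs separate all such nodes.

Perturbing the input is a known way to increase expressivity. Marking a fixed number of nodes exceeds the WL test (Papp and Wattenhofer, 2022), but remains within the WL hierarchy (Qian et al., 2022). Completeness is known with random identifiers (Abboud et al., 2021) and with dropout combined with port numbers (Papp et al., 2021). These arguments do not apply to the graph game, for three reasons. All masked nodes look alike, masking erases features, and the SV is a signed sum in which information cancels.

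We use three established ideas. The genericity argument for analytic activations follows Amir et al. (2023) and Bravo et al. (2024). Encoding graph structure along a depth-first search tree is familiar from logic (Courcelle, 1995). Theorem 4.2 builds on the graphs of Cai, Fürer and Immerman (1992).

## 2 Background

### 2.1 The Graph Game and Its Shapley Values

Graphs are simple and undirected. A graph $g$ has a node set $N$ of size $n$ and features $x_v$ in a finite set $\mathcal X\subset\mathbb R^{d_0}$. Isomorphisms preserve features, and a *leaf* is a node of degree one.

We fix a baseline $\mathbf b\notin\mathcal X$. For $M\subseteq N$, the *masked graph* $g^M$ has feature $\mathbf b$ on $M$ and its original features elsewhere. Muschalik et al. (2025) take $\mathbf b$ to be the mean feature of the graph. For one-hot features with at least two classes present, this choice is covered whenever the compared graphs have equal feature counts.

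For a scalar GNN $f$, the **graph game** is $\nu_g(T):=f(g^{N\setminus T})$. Its MIs are $m_g(S):=\sum_{T\subseteq S}(-1)^{|S|-|T|}\nu_g(T)$, and its SVs are

$$\phi_g(i):=\sum_{T\subseteq N\setminus i}\frac{\nu_g(T\cup i)-\nu_g(T)}{n\binom{n-1}{|T|}}.$$

Collecting terms by masked set, with $\beta_t:=(t-1)!\,(n-t-1)!/n!$, gives

$$\phi_g(i)=\frac{f(g)-f(g^N)}{n}+\sum_{0<|M|<n}\beta_{|M|}\,\bigl(|M|-n\mathbf 1[i\in M]\bigr)\,f(g^M).\tag{1}$$

### 2.2 Message Passing and Color Refinement

A GNN updates each node from its own state and the multiset of its neighbors' states. After $\ell$ layers, we apply sum pooling and a linear output layer.

The WL test first colors nodes by their visible features. In each round, it appends to each color the multiset of neighboring colors. The *color* of a node is the sequence of its colors over all rounds. For two graphs with $n$ nodes each, agreement after $2n-1$ rounds implies agreement in all rounds.

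The *type* of a masked graph is its multiset of colors. GNN outputs depend only on the type. We use three standard facts.

- **(F1)** A color $\gamma$ determines the visible feature and the number $d(\gamma,\delta)$ of neighbors of each color $\delta$.
- **(F2)** Let $X,X'$ be components of the subgraphs induced by a fixed set of colors, in the same graph or in two graphs. If they share a color, they contain the same colors in the same proportions. This follows from connectivity and the identity $|X\cap\gamma|\,d(\gamma,\delta)=|X\cap\delta|\,d(\delta,\gamma)$. In particular, connected $n$-node graphs that share a color have the same type.
- **(F3)** If two graphs have the same type, and their features are replaced by the same function of the color, their types remain equal.

## 3 Shapley Values as Complete Graph Invariants

In Section 3.1, we show that a generic SV records signed counts of maskings. In Section 3.2, we construct maskings whose type and closed-walk counts determine the masked graph. In Section 3.3, we remove the cancellation and recover the erased features. Proofs are given in Appendix A.

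### 3.1 From Shapley Values to Counts of Maskings

**Assumption 3.1 (GNN Architecture).** The GNN has $\ell\ge2n$ layers of arbitrary positive widths, with

$$\mathbf h_v^{(k)}=\tau\Bigl(W_k\mathbf h_v^{(k-1)}+U_k\sum_{u\sim v}\mathbf h_u^{(k-1)}+\mathbf c_k\Bigr),\qquad f=\Bigl\langle\mathbf w,\sum_v\mathbf h_v^{(\ell)}\Bigr\rangle .$$

Here $\mathbf h_v^{(0)}$ is the visible feature. The activation $\tau:\mathbb R\to\mathbb R$ is analytic and not a polynomial, e.g. $\tanh$.

"Almost all weights" refers to Lebesgue measure. Gaussian weights therefore qualify with probability one.

**Definition 3.2 (Shapley Profile).** Let $c$ be a type with $t$ masked nodes, where $0<t<n$. Let $Z_c(g)$ count the sets $M$ for which $g^M$ has type $c$, and let $a_c(g,i)$ count those that contain $i$. The *profile* of $(g,i)$ consists of the type of $g$ and all numbers

$$\kappa_c(g,i):=t\,Z_c(g)-n\,a_c(g,i).$$

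**Lemma 3.3 (Generic Weights).** Under Assumption 3.1, almost all weights have the following property. For all connected $n$-node graphs $g,g'$ and all nodes $i,j$, if $\phi_g(i)=\phi_{g'}(j)$, then $(g,i)$ and $(g',j)$ have the same profile.

### 3.2 Encoding a Depth-First Search in a Masking

Masking can single out one of several similar neighbors, but each node has only one mask bit. Without 4-cycles, one bit suffices. A node that the search meets a second time is already identified by the two nodes from which it was met.

**Definition 3.4 (Search Plan).** Let $g$ be connected without 4-cycles, and let $r$ be a node. A *plan* of $(g,r)$ partitions $N$ into levels $V_0=\{r\},V_1,\dots$ as follows.

Given $V_0,\dots,V_d$, we form $V_{d+1}$ by choosing one node from each component $X$ of $g-(V_0\cup\dots\cup V_d)$. The *ancestors* of $X$ are $r$ and the nodes previously chosen from components containing $X$. There is one ancestor per level, and every edge leaving $X$ ends at an ancestor. The ancestor $v\in V_d$ has a non-empty set $K$ of neighbors in $X$, called *candidates*.

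- **Rule 1.** Suppose that some candidate has a neighbor in $V_e$ with $e<d$. Take the least such $e$ and choose that candidate, at *cost* $0$. It is unique, since two such candidates would form a 4-cycle with $v$ and the ancestor in $V_e$.
- **Rule 2.** Otherwise, let $\mu$ be the least positive multiplicity of a feature in $K$. Take the first feature of multiplicity $\mu$ in a fixed order of $\mathcal X$. Choose any candidate with this feature, at *cost* $\mu$.

The chosen node becomes a child of $v$. The *mask* $M_P$ of the plan $P$ consists of $r$ and all nodes of cost at least two.

A plan defines a *depth-first search (DFS) tree*, i.e. a rooted spanning tree such that every edge of $g$ joins a node to one of its ancestors. The nodes in $V_d$ have depth $d$.

**Lemma 3.5 (Colors Reveal Depth).** Let $P$ be a plan of $(g,r)$. Let $M$ be $M_P$ or, if $r$ is a leaf, $M_P$ together with the neighbor of $r$. If no other node of $g^M$ has the color of $r$, then nodes of equal color have equal depth.

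Knowing depths does not determine the graph. In another graph of the same type, an edge may lead to a node of the right depth in the wrong branch. The next result shows that every such change destroys closed walks.

**Proposition 3.6 (Rigidity).** Let $h$ be a masked graph with a DFS tree in which nodes of equal color have equal depth. Let $h'$ have the same type, and let $A,A'$ be the adjacency matrices of $h,h'$. Then

$$\operatorname{tr}(A'^k)\le\operatorname{tr}(A^k)\qquad\text{for all }k\ge1.$$

If equality holds for all $k$, there is a color-preserving isomorphism from $h$ to $h'$.

### 3.3 One Shapley Value Determines the Graph

The *incidence graph* of a graph is obtained by subdividing each edge with an *edge node*. All edge nodes carry one reserved feature in $\mathcal X$, and they are players like any other node. We consider connected graphs $g,g'$ with $n\ge3$ nodes each, in two settings.

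- **Setting A.** Both graphs have no 4-cycle, and $i$ is a leaf of $g$.
- **Setting B.** Both are incidence graphs of arbitrary connected graphs, and $i$ is an original node of $g$.

In both settings, $j$ is any node of $g'$. For a plan $P$ of $(g,i)$, let $\widehat M_P$ be $M_P$ together with the neighbor of $i$ in Setting A. In Setting B, let $\widehat M_P:=M_P$.

**Lemma 3.7 (Transfer).** In either setting, suppose that $(g,i)$ and $(g',j)$ have the same profile.

1. The nodes $i$ and $j$ have the same feature and the same multiset of neighboring features. In particular, the setting also applies with the two graphs exchanged.
2. For every plan $P$ of $(g,i)$, the node $i$ has a unique color in $g^{\widehat M_P}$. Some masking of $g'$ has the same type and gives this color to $j$.

**Theorem 3.8 (Completeness).** Under Assumption 3.1, almost all weights have the following property. For all $g,g',i,j$ in Setting A or B,

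$$\phi_g(i)=\phi_{g'}(j)\quad\Longleftrightarrow\quad\text{some isomorphism } g\to g' \text{ maps } i \text{ to } j.$$

One network thus works simultaneously for all these graphs of size $n$, although its predictions remain bounded by the WL test. Two consequences are immediate.

**Corollary 3.9 (Converse of Symmetry).** For these weights, and for $g,i$ as in either setting:

1. A node of $g$ has the same SV as $i$ exactly if it is the image of $i$ under an automorphism.
2. The unordered list of SVs determines $g$ up to isomorphism within that setting.

For example, decalin and bicyclopentyl, both $\mathrm{C_{10}H_{18}}$, are WL-equivalent and receive the same prediction from every GNN. Under Theorem 3.8, no hydrogen atom of one molecule shares its SV with any atom of the other.

The leaf in Setting A cannot simply be omitted, and the depth is optimal up to a constant factor.

**Proposition 3.10 (Sharpness).**

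1. With constant features, every GNN assigns one and the same SV to all nodes of the dodecahedron and of the Desargues graph. Both have 20 nodes and no 4-cycle.
2. If $|\mathcal X|\ge2$ and $2\ell<n-1$, no $\ell$-layer GNN satisfies the conclusion of Theorem 3.8 in Setting A.

## 4 Comparison with the Weisfeiler–Leman Hierarchy

We now drop Assumption 3.1, so that shallow GNNs are included. Let $\mathsf C^k$ be first-order logic with counting and $k$ variables. It distinguishes the same graphs as the $(k-1)$-dimensional WL test (Cai et al., 1992).

**Proposition 4.1 (Explanations Within the Hierarchy).**

1. For a one-layer GNN, $\phi_g(i)$ is determined by the color of $i$ after two rounds.
2. For any GNN, the MI of $k$ nodes is determined by the $\mathsf C^{k+2}$-formulas that this tuple satisfies.

The SV aggregates MIs of all orders, and a second layer removes every bound of this kind.

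**Theorem 4.2 (Two Layers Escape the Hierarchy).** For every $k\ge2$ and $\varepsilon>0$, there are $\mathsf C^k$-equivalent connected rooted graphs $(g,i),(g',j)$, over a suitable finite feature set, and a two-layer GNN with sum aggregation and ReLU perceptrons, such that both graph games take values in $[-1,1]$ and

$$\phi_g(i)\ge1-\varepsilon,\qquad\phi_{g'}(j)\le-1+\varepsilon.$$

This limits amortized explainers, which train a second network to predict SVs (Jethani et al., 2022). A deterministic explainer bounded by $\mathsf C^k$ gives $i$ and $j$ the same score. It therefore errs by at least $1-\varepsilon$ on one of them, however it is trained.

## 5 Limitations and Future Work

**Arbitrary graphs without edge nodes** remain open, as do pairs of non-leaf nodes in graphs without 4-cycles. In particular, we do not know whether vertex-transitive graphs are the only obstruction to completeness. **Exact arithmetic** is assumed in Theorem 3.8, which gives no lower bound on the gap between distinct SVs and no efficient reconstruction. Theorem 4.2 gives a large gap, but for a constructed network. Lastly, **trained GNNs** need not have generic weights, and we have not measured the effect on them.

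## 6 Conclusion

We showed that SVs of the graph game can be complete invariants of rooted graphs, even though the explained network is bounded by the WL test. The separation from the WL hierarchy starts at two layers. Structure that appears in an exact explanation therefore need not be structure that the network can detect in its unmasked input.

## A Proofs

### A.1 Proof of Lemma 3.3

Let $z_1,\dots,z_p$ be distinct vectors and $q\in\mathbb Q^p\setminus\{0\}$. We claim that the analytic function

$$F(a,c):=\sum_s q_s\,\tau(\langle a,z_s\rangle+c)$$

is not identically zero. Choose $a$ such that the numbers $y_s:=\langle a,z_s\rangle$ are distinct. If $F\equiv0$, then differentiating $F(\lambda a,c)$ at $\lambda=0$ gives $\tau^{(m)}(c)\sum_sq_sy_s^m=0$ for all $m\ge0$ and all $c$. No derivative of $\tau$ vanishes identically, so all these sums vanish. This contradicts the invertibility of the Vandermonde matrix. The zero set of $F$ therefore has measure zero.

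Consider the finitely many nodes of all masked $n$-node graphs. Fix the weights before layer $k$, and let $z_1,\dots,z_p$ be the distinct inputs $(\mathbf h_v^{(k-1)},\sum_{u\sim v}\mathbf h_u^{(k-1)})$ to that layer. Apply the claim to its first output coordinate, for each of the countably many $q$. By Fubini's theorem, for almost all weights, every layer maps its distinct inputs to vectors that are linearly independent over $\mathbb Q$.

For such weights, $\mathbf h_v^{(1)}$ determines the visible feature. For $k\ge1$, the state $\mathbf h_v^{(k+1)}$ determines $\mathbf h_v^{(k)}$ and the sum of the neighboring states. By independence, that sum determines their multiset. Hence $\mathbf h_v^{(k)}$ determines the color after $k-1$ rounds.

Since $\ell\ge2n$, the final state determines the color. Conversely, the color determines the final state. Thus the final states $\mathbf h(\gamma)$ of distinct colors $\gamma$ are independent over $\mathbb Q$. For almost all $\mathbf w$, so are the numbers $\langle\mathbf w,\mathbf h(\gamma)\rangle$.

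By (F2), distinct types of connected $n$-node graphs have disjoint color sets. Their outputs $f(c)$ are therefore independent over $\mathbb Q$. A type determines its number $t$ of masked nodes, because $\mathbf b\notin\mathcal X$. In (1), the coefficient of $f(c)$ is $\beta_t\kappa_c(g,i)$ for $0<t<n$. The only type with $t=0$ that occurs is that of $g$. Comparing these rational coefficients proves the lemma. ∎

### A.2 Proof of Lemma 3.5

Call a candidate set *fresh* if Rule 2 applies to it. A node can lie in a fresh set only at the first level to which it is adjacent. Moreover, every masked node other than $r$ was chosen from a fresh set. This gives:

> **(∗)** Fresh sets are pairwise disjoint, and only the chosen node of a fresh set can be masked.

We show by induction that each level is a union of color classes of $g^M$. This holds for $V_0$ by assumption. Suppose that it holds for $V_0,\dots,V_d$.

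Let $y\in V_{d+1}$ be chosen from the component $X$ with candidate set $K$. Let $y'$ have the color of $y$. Then $y'$ lies in a component $X'$ of $g-(V_0\cup\dots\cup V_d)$, with candidate set $K'$.

By (F2), $X$ and $X'$ contain the same colors in the same proportions. By (F1) and the induction hypothesis, the color of a node determines to which of $V_0,\dots,V_d$ it is adjacent. Hence $K$ and $K'$ contain the same colors in the same proportions, $y'\in K'$, and the same rule applies to both sets. There are three cases.

- *Rule 1 applies.* The least level $e$ is the same for both sets, and $y'$ has a neighbor in $V_e$. So $y'$ is chosen.
- *Rule 2 applies and $y$ is masked.* Then $y'$ is masked, so it is chosen by (∗).
- *Rule 2 applies and $y$ is unmasked.* By (∗), $K$ has no masked node, and hence neither has $K'$. All their features are visible and occur in equal proportions, so Rule 2 selects the same feature for both. The node chosen from $K'$ is unmasked, so this feature has multiplicity one in $K'$. Since $y'$ carries it, $y'$ is chosen.

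In all cases $y'\in V_{d+1}$. ∎

### A.3 Proof of Proposition 3.6

Assign to each node of $h'$ the depth that its color has in $h$.

**The inequality.** For a color sequence $\gamma=(\gamma_0,\dots,\gamma_{k-1})$, let $W(\gamma)$ and $W'(\gamma)$ count the closed walks $v_0,\dots,v_{k-1},v_0$ with these colors in $h$ and $h'$. The traces are the sums of these counts over $\gamma$. Both counts are invariant under rotating $\gamma$, so we may assume that $\gamma_0$ has least depth.

Put $\gamma_k:=\gamma_0$. By (F1), the number of all walks $v_0,\dots,v_k$ with these colors, closed or not, is the same in both graphs, namely

$$O(\gamma)=|\gamma_0|\prod_{s=0}^{k-1}d(\gamma_s,\gamma_{s+1}),$$

where $|\gamma_0|$ is the size of the color class.

In $h$, every edge leaving the subtree of $v_0$ leads to a node of smaller depth than $v_0$. Such a walk therefore stays in this subtree, where $v_0$ is the only node of its depth. So the walk is closed, and

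$$W'(\gamma)\le O(\gamma)=W(\gamma).$$

Summing over $\gamma$ proves the inequality.

**The equality case.** If all traces agree, then $W'(\gamma)=O(\gamma)$ for all such sequences. Thus:

> **(∗∗)** A walk in $h'$ is closed if it starts and ends in the same color and never visits a smaller depth.

In $h$, a node has no neighbor of its own depth and at most one neighbor of each smaller depth. Every node except the root has exactly one neighbor of the preceding depth, its parent. By (F1), the same holds in $h'$, which also has exactly one node of depth zero. The parent edges thus form a spanning tree of $h'$.

A color determines the color of the parent and the multiset of colors of the children. Matching children from the roots downward gives a color-preserving isomorphism $\pi$ between the two trees.

Let $u'v'$ be an edge of $h'$, where $u'$ has the smaller depth. Let $a'$ be the ancestor of $v'$ at the depth of $u'$. The node $\pi^{-1}(v')$ has a neighbor with the color of $u'$, and this neighbor is its ancestor $\pi^{-1}(a')$. Hence $a'$ and $u'$ have the same color. Applying (∗∗) to the walk from $u'$ to $v'$ and then up the tree to $a'$ gives $u'=a'$.

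So in both graphs every edge joins a node to an ancestor. The depths of the adjacent ancestors are determined by the node's color. Therefore $\pi$ preserves edges and non-edges. ∎

### A.4 Proof of Lemma 3.7

**Part 1.** Let $c$ be the type of $g^{\{i\}}$. If $g^{\{v\}}$ has type $c$, then $v$ has the degree of $i$. Counting visible features shows that it also has the feature of $i$. In Setting A not all nodes are leaves, and in Setting B not all nodes are original. Hence $Z_c(g)<n$, and

$$\kappa_c(g',j)=\kappa_c(g,i)=Z_c(g)-n<0.$$

Thus $a_c(g',j)>0$, so $g'^{\{j\}}$ has type $c$. In particular, $i$ and $j$ have the same multiset of neighboring features. Since $g$ and $g'$ have the same type, their feature counts agree, and so do the features of $i$ and $j$.

**Part 2.** Let $c$ now be the type of $g^{\widehat M_P}$, with $t$ masked nodes. We show in each setting that $Z_c(g)=Z_c(g')$. Equality of $\kappa_c$ then gives

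$$a_c(g',j)=a_c(g,i)\ge1,$$

so some masking of $g'$ of type $c$ contains $j$.

*Setting A.* A node of cost at least two is adjacent to its parent and is chosen from a connected set of at least two nodes. It is therefore not a leaf. The neighbor of a leaf is not a leaf either, as $n\ge3$. So $i$ is the only masked leaf and has a unique color. In any masking of type $c$, the only masked leaf has this color.

We also have $2\le t<n$. Indeed, either $t=2$, or there is a fresh set of size at least two, which contains an unmasked node by (∗).

Consider the maskings that have exactly one masked leaf, leave its neighbor unmasked, and acquire type $c$ when that neighbor is masked. By (F1) and (F3), they are exactly the maskings whose type lies in a certain set $\mathcal C$, which is the same for $g$ and $g'$.

In each graph, masking the neighbor is a bijection from these maskings to those of type $c$. It adds one masked node and does not change the set of masked leaves. Consequently,

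$$\kappa_c(g,i)-\sum_{c'\in\mathcal C}\kappa_{c'}(g,i)=Z_c(g).$$

The same identity holds for $(g',j)$, because $j$ is a leaf by Part 1. Hence $Z_c(g)=Z_c(g')$. In the resulting masking of $g'$, the node $j$ is the masked leaf and has the color of $i$.

*Setting B.* An edge node has at most one candidate, so original nodes never have cost at least two. Thus $i$ is the only masked original node.

In any masking that leaves an original node unmasked, the color of a node determines its distance to the nearest such node. This distance is even for original nodes and odd for edge nodes. Colors therefore distinguish the two kinds, and the color of $i$ is unique. In any masking of type $c$, the only masked original node has this color.

Let $g$ have $m$ edge nodes, of which $s$ lie in $M_P$. We claim that $2s<m$. By (∗), the masked edge nodes lie in $s$ disjoint fresh sets, each consisting of at least two edge nodes. It suffices to find an edge node outside these sets.

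Take an original node $u$ of greatest depth, with parent $e$ and grandparent $v$. The subtree of $e$ consists of $u$ and edge nodes incident to $u$. As the original graph is simple, only $e$ among them is adjacent to $v$. Its fresh set is therefore $\{e\}$, which proves the claim.

Now toggle the mask of every edge node. All edge nodes have the same feature, so this replaces the visible features by a function of the color. By (F3), toggling is a bijection between the maskings of type $c$ and those of a type $\bar c$, in both graphs. It leaves the original nodes unchanged.

The type $c$ has $1+s$ masked nodes, and $\bar c$ has $1+m-s$. Both numbers lie strictly between $0$ and $n$. Hence

$$\kappa_{\bar c}(g,i)-\kappa_c(g,i)=(m-2s)\,Z_c(g).$$

The same identity holds for $(g',j)$, because $j$ is original by Part 1. Since $m\ne2s$, we obtain $Z_c(g)=Z_c(g')$. In the resulting masking of $g'$, the node $j$ is the masked original node and has the color of $i$. ∎

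### A.5 Proof of Theorem 3.8

Isomorphisms preserve the graph game and hence the SVs. For the converse, take weights as in Lemma 3.3 and suppose that $\phi_g(i)=\phi_{g'}(j)$. Then the profiles agree.

**Step 1: Closed walks agree.** Let $A,A'$ be the adjacency matrices of $g,g'$. For any plan of $(g,i)$, Lemmas 3.5 and 3.7 supply the hypotheses of Proposition 3.6. Hence $\operatorname{tr}(A'^k)\le\operatorname{tr}(A^k)$ for all $k$. Exchanging the graphs gives equality.

**Step 2: Edges agree.** The *cost vector* of a plan lists the total costs of $V_1,\dots,V_{n-1}$, where empty levels have cost zero. Among all plans of $(g,i)$ and of $(g',j)$, choose one whose cost vector is lexicographically least. By symmetry, we may assume that it is a plan $P$ of $(g,i)$.

By Lemma 3.7 and the equality case of Proposition 3.6, there is an isomorphism from $g^{\widehat M_P}$ to a masking of $g'$ that sends $i$ to $j$. Identify the node sets along it. The two graphs now have the same edges, and their features $x,x'$ agree outside $\widehat M_P$.

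By Part 1 of Lemma 3.7, the features also agree at $i$ and, in Setting A, at its neighbor. They can therefore differ only at nodes of cost at least two.

**Step 3: Erased features agree.** Suppose that $x\ne x'$, and let $V_d$ be the first level containing a difference. By (∗), within a fresh set the features can differ only at the chosen node. Rule 1 does not depend on features. Hence the choices of $V_1,\dots,V_{d-1}$ are also valid in $g'$, at the same costs.

At level $d$, both graphs then have the same components and candidate sets. Consider a component from which $P$ chooses $y$.

- If $x'_y=x_y$, the component incurs the same cost in both graphs.
- If $x'_y\ne x_y$, it incurs a cost $\mu\ge2$ in $g$. In $g'$, the feature $x_y$ occurs exactly $\mu-1\ge1$ times among the candidates. The cost in $g'$ is thus at most $\mu-1$.

The second case occurs at least once. Completing the plan of $(g',j)$ in any valid way yields a lexicographically smaller cost vector, a contradiction. Thus $x=x'$. ∎

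### A.6 Proof of Proposition 3.10

**Part 1.** Both graphs are 3-regular and vertex-transitive. By symmetry and efficiency, every SV equals $(f(g)-f(g^N))/20$. The two unmasked graphs have the same type, and so do the two fully masked graphs.

**Part 2.** The graph game is a sum of one game per node $v$, which depends only on nodes within distance $\ell$ of $v$ (Muschalik et al., 2025, Theorem 3.3). Only summands with $v$ within distance $\ell$ of $i$ contribute to $\phi_g(i)$. Hence $\phi_g(i)$ is independent of features at distance greater than $2\ell$.

Let $i$ be one end of an $n$-node path, and change the feature at the other end. This changes the isomorphism type but not $\phi_g(i)$. ∎

### A.7 Proof of Proposition 4.1

**Part 1.** For one layer, the summand of a node $v$ is determined, up to renaming players, by its feature and the multiset of its neighbors' features. This is the color of $v$ after one round. The SV of $i$ in that summand depends only on this color, on $x_i$, and on whether $i=v$. The contributing summands are those of $i$ and its neighbors. All these data are contained in the color of $i$ after two rounds.

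**Part 2.** The MI of $S$ is a fixed signed sum of the values $\nu_g(T)$ with $T\subseteq S$. Each value depends only on the type of $g^{N\setminus T}$, and thus only on its $\mathsf C^2$-sentences. Naming the nodes of $S$ by $k$ further variables translates these sentences into $\mathsf C^{k+2}$-formulas about $g$. ∎

### A.8 Proof of Theorem 4.2

**The graphs.** Let $F$ be a connected simple 3-regular graph, let $E(v)$ be the set of edges at $v$, and let $p:V(F)\to\mathbb F_2$. Build a graph with the following nodes:

- For each edge $e$, two nodes $(e,0),(e,1)$ with feature $e$.
- For each vertex $v$ and each $s\in\mathbb F_2^{E(v)}$ with $\sum_e s_e=p(v)$, a node $(v,s)$ with feature $v$. It is adjacent to $(e,s_e)$ for all $e\in E(v)$.

This is the construction of Cai et al. (1992), in the usual variant with one pair of nodes per edge. For every $k$, there is an $F$ such that the graphs with $\sum_vp(v)=0$ and with $\sum_vp(v)=1$ are $\mathsf C^k$-equivalent.

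Replace each node $(e,a)$ by $L$ copies with the same feature and neighbors. Add a root with a new feature, adjacent to all nodes $(v,s)$. Both operations preserve a winning strategy in the bijective $k$-pebble game, which characterizes $\mathsf C^k$-equivalence (Hella, 1996): extend each bijection by preserving copy indices and matching the roots. Let $(g,i)$ be the even graph and $(g',j)$ the odd graph.

**Decoding the parity.** For a masking, let $U_{e,a}$ count the unmasked copies of $(e,a)$. Call the masking *readable* if all $U_{e,a}$ are positive and $U_{e,0}\ne U_{e,1}$ for every $e$.

In the first layer, each node stores its visible feature and the vector $z\in\mathbb N^{E(F)}$ that counts its unmasked neighbors of each feature $e$. At $(v,s)$, the entry $z_e$ equals $U_{e,s_e}$ for $e\in E(v)$ and is zero otherwise. In the second layer, the root receives the multiset of these vectors.

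For a readable masking, this multiset determines $\sum_vp(v)$. The support of a vector identifies $v$. Exactly two positive values occur in coordinate $e$, and we label the smaller one $0$ and the larger one $1$. These labels equal $s_e+\eta_e$, for some $\eta_e\in\mathbb F_2$ that depends only on $e$. Any vector belonging to $v$ therefore has label sum $p(v)+\sum_{e\in E(v)}\eta_e$. Summing over $v$ cancels every $\eta_e$.

**The network.** Let $D$ equal $(-1)^{\sum_vp(v)}$ on multisets that arise from readable maskings of either graph, and $0$ on all other multisets. By the preceding paragraph, $D$ is well defined. Let the root output $D$ if it is unmasked, and let every other output be zero.

Only finitely many inputs occur. ReLU perceptrons can therefore implement these maps exactly, using one-hot messages and sum aggregation. The resulting games take values in $\{-1,0,1\}$.

The value of $D$ does not depend on whether the root is masked, so $D$ is the root's marginal contribution. By Owen (1972), the SV of the root is

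$$\int_0^1\mathbb E_q[D]\,dq,$$

where every other node is unmasked independently with probability $q$.

For $0<q<1$, the $U_{e,a}$ are independent $\operatorname{Binomial}(L,q)$ variables, whose largest point probability tends to zero as $L\to\infty$. The masking is thus readable with probability tending to one. By dominated convergence, $\phi_g(i)\to1$ and $\phi_{g'}(j)\to-1$. A sufficiently large $L$ proves the theorem. ∎
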